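# MULTIPLIERS OF THE AUGMENTED SUBDIFFERENTIAL SUM RULE: BOREL CLASSES AND REFLEXIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The qualification-free sum rule of Correa, Hantoute, and López splits a subgradient of $f+g$ separately on each finite-dimensional subspace. The splittings can be chosen so that they glue into one linear functional, called a multiplier, which need not be continuous. We ask how irregular it has to be when $f$ and $g$ are lower semicontinuous convex functions on an infinite-dimensional separable Banach space. First, we identify the functions that occur as restrictions of a unique multiplier to a compact convex set. They are the affine functions of the first Baire class if the space is reflexive, and the Borel functions obeying the barycentric formula if it is not. Second, in the reflexive case, we show that all pairs with a prescribed domain of $f+g$ have Borel multipliers if and only if the Banach space generated by this domain does not contain $L^1[0,1]$. The same condition characterizes the validity of a supremum-sum formula in which the intersections and the closure are replaced by the pointwise limit of one sequence.

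**Key words.** sum and supremum of convex functions, augmented functions, multipliers, affine Borel functions, reflexivity

**AMS subject classifications.** 46N10, 52A41, 46B10, 54H05

## 1. Introduction

Let $X$ be a locally convex space, let $f,g:X\to\mathbb R\cup\{+\infty\}$ be proper convex functions, and fix $x\in D:=\operatorname{dom}f\cap\operatorname{dom}g$. By augmenting each function with the indicator of a piece of the domain of the other, Correa, Hantoute, and López [2, Theorem 5] obtained the rule

$$\partial(f+g)(x)=\bigcap_{L\in\mathcal F(x)}\big[\partial(f+\delta_{L\cap\operatorname{dom}g})(x)+\partial(g+\delta_{L\cap\operatorname{dom}f})(x)\big],\tag{1}$$

where $\mathcal F(x)$ is the family of finite-dimensional subspaces containing $x$. It splits a given $z^*\in\partial(f+g)(x)$ once for every $L$, without relating the splittings to one another. Our aim is to find out what they form when taken together.

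Put $E:=\operatorname{span}(D-D)$. We call a linear functional $\lambda:E\to\mathbb R$ a *multiplier* of $z^*$ if, for all $y\in D$,

$$\lambda(y-x)\le f(y)-f(x),\qquad \langle z^*,y-x\rangle-\lambda(y-x)\le g(y)-g(x).\tag{2}$$

Any element of $X^*$ that agrees with $\lambda$ on $L\cap E$ gives a splitting in (1), and every compatible family of splittings arises in this way. Multipliers always exist, for algebraic reasons. The question is how irregular they can be forced to be when the data are lower semicontinuous (lsc).

Our first main result, Theorem 9, answers it for unique multipliers of lsc data in an infinite-dimensional separable Banach space. If the space is reflexive, their restrictions to compact convex sets are exactly the affine functions of the first Baire class. If it is not, they are exactly the Borel functions satisfying the barycentric formula. Thus every nonreflexive separable space carries unique multipliers of arbitrarily high Borel class. It even carries some that cannot be reached from $X^*$ by any transfinite iteration of sequential limits.

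Without uniqueness, all multipliers may fail to be Borel, even in $\ell_2$. Our second main result, Theorem 11, determines the domains on which this happens for lsc data in a separable reflexive space. It also concerns the case $f=\sup_{t\in T}f_t$. For lsc proper convex $f_t$ and $g$, [2, Theorem 4], which extends the supremum rule of [6], gives

$$\partial(f+g)(x)=\bigcap_{\varepsilon>0,\ L\in\mathcal F(x)}\operatorname{cl}\big[A_\varepsilon(x)+\partial(g+\delta_{L\cap\operatorname{dom}f})(x)\big],\tag{3}$$

where

$$A_\varepsilon(x):=\operatorname{co}\bigcup\{\partial_\varepsilon f_t(x)\mid t\in T,\ f_t(x)\ge f(x)-\varepsilon\}.$$

Let $\Lambda(x)$ be the set of pointwise limits on $E$ of sequences $a_n\in A_{1/n}(x)$. Let $\partial^Eg(x)$ be the set of linear functionals $\gamma$ on $E$ with $\gamma(y-x)\le g(y)-g(x)$ for all $y\in D$. We consider the formula

$$\partial(f+g)(x)=\{z^*\in X^*\mid z^*_{|E}\in\Lambda(x)+\partial^Eg(x)\}.\tag{4}$$

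The space $E$ has a natural Banach topology. We prove that, in a separable reflexive space, (4) holds for all lsc data with a given $D$ if and only if $E$ does not contain $L^1[0,1]$. This is also the exact condition for Borel multipliers to exist for all such data.

Earlier work falls into three groups. The first obtains continuous multipliers from a qualification condition, as in Attouch and Brezis [1] or in Noll's sandwich theorem for Borel data [13]. In finite dimensions such a condition can be arranged by restriction [2, 19]. The second works without topology (see, e.g., [3]) and gives no regularity. The third uses approximation. For lsc $f$ and $g$, Hiriart-Urruty and Phelps [7] proved that

$$\partial(f+g)(x)=\bigcap_{\varepsilon>0}\operatorname{cl}\big(\partial_\varepsilon f(x)+\partial_\varepsilon g(x)\big),\tag{5}$$

and Thibault [22] gave sequential rules in reflexive spaces. In these formulas the sums converge, while the summands need not. Convergence of a component of a divergent multiplier sequence is studied for multiplier methods in [4]. We know of no earlier description of the Borel complexity of (2). Our tools come from the theory of affine Baire functions [11, 21] and of spaces not containing $\ell_1$ [15, 18].

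Section 2 fixes the notation and introduces the Banach space $E$. Section 3 contains the two main theorems. Section 4 gives consequences and examples.

## 2. Preliminaries

All spaces are real and separated, $\theta$ denotes the zero vector, and closures in $X^*$ are weak* closures. By $\Gamma_0(X)$ we denote the lsc proper convex functions on $X$. The function $\delta_A$ is the indicator of $A$, and

$$\partial_\varepsilon f(x):=\{a\in X^*\mid \langle a,y-x\rangle\le f(y)-f(x)+\varepsilon\ \text{ for all }y\in X\}.$$

Replacing $f$ by $f(x+\cdot)-f(x)$ and $g$ by $g(x+\cdot)-g(x)-z^*$, we may always assume that

$$x=\theta,\qquad z^*=\theta,\qquad f(\theta)=g(\theta)=0,\qquad f+g\ge0.\tag{6}$$

Then (2) reads $-g\le\lambda\le f$ on $D$.

Let $K$ be a nonempty metrizable compact convex set in a locally convex space, and let $r(\mu)$ be the barycenter of a Borel probability $\mu$ on $K$. A function $\varphi:K\to\mathbb R$ is *strongly affine* if, for every such $\mu$, it is $\mu$-integrable and satisfies the barycentric formula $\int\varphi\,d\mu=\varphi(r(\mu))$. Testing with discrete measures shows that such a function is affine and bounded.

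We shall use the following known results.

**PROPOSITION 1** (see [18, Theorem 1 and its proof]). *Suppose that a uniformly bounded sequence of real functions on a set $S$ has no pointwise convergent subsequence. Then there are a subsequence $(a_n)$ and numbers $r_0<r_1$ with the following property. For all disjoint finite $I_0,I_1\subset\mathbb N$, some $u\in S$ satisfies $a_n(u)\le r_0$ for $n\in I_0$ and $a_n(u)\ge r_1$ for $n\in I_1$.*

**PROPOSITION 2** (see [18], [15], and [17, 5]). *For a separable Banach space $Z$, the following are equivalent:*

(i) *every bounded sequence in $Z$ has a weakly Cauchy subsequence;*

(ii) *every element of $Z^{**}$ is the weak\* limit of a sequence in $Z$;*

(iii) *$Z^*$ has no subspace isomorphic to $L^1[0,1]$.*

**PROPOSITION 3.** (i) (Mokobodzki; see [11].) *An affine function of the first Baire class on $K$ is the pointwise limit of a sequence of continuous affine functions.*

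(ii) (See [20, 16].) *A nonreflexive Banach space contains a bounded basic sequence $(x_n)$ such that $\langle x^*,x_n\rangle=1$ for all $n$ and some continuous linear functional $x^*$.*

From [8] we take four facts.

- An analytic set with analytic complement is Borel (Souslin's theorem).
- A nonempty Borel subset of a Polish space is a continuous image of $\mathbb N^{\mathbb N}$.
- A continuous surjection between metrizable compact spaces has a Borel right inverse.
- A Borel function on $\{0,1\}^{\mathbb N}$ that is invariant under finite changes is constant on a comeager set.

A *diffuse charge* is a finitely additive probability on the subsets of $\mathbb N$ that vanishes on finite sets. It is well known that a diffuse charge is never Borel on $\{0,1\}^{\mathbb N}$. Indeed, otherwise it would equal a constant $c$ on a comeager set. Generic partitions of $\mathbb N$ into two and into three pieces would then give $2c=3c=1$.

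Now let $X$ be a Banach space, $h\in\Gamma_0(X)$, and $\theta\in D=\operatorname{dom}h$. Set

$$C:=\{u\in X\mid \|u\|\le1,\ h(u)\le h(\theta)+1\},\qquad B:=C-C.\tag{7}$$

The set $C$ is closed, bounded, and convex, and $\theta\in C\subset D\subset\mathbb R_+C$. We norm $E$ by the gauge of $B$ and write $E^*$ for the dual of this normed space. We write $Z$ for the norm closure in $E^*$ of $X^*_{|E}$, the set of restrictions to $E$ of elements of $X^*$.

**LEMMA 4.** (i) *$E$ is a Banach space continuously embedded in $X$, and its topology depends only on the set $E$. Every closed bounded convex subset of $X$ contained in $E$ is bounded in $E$.*

(ii) *Let $h=f+g$, where $f,g\in\Gamma_0(X)$ satisfy (6). Then $f$ and $g$ are bounded on $C$. A linear functional $\lambda$ on $E$ is a multiplier if and only if $-g\le\lambda\le f$ on $C$. In particular, multipliers belong to $E^*$.*

(iii) *If $X$ is separable and reflexive, then $Z$ is separable and $E=Z^*$. An element of $E^*$ that is continuous on $C$ for the topology of $X$ belongs to $Z$. Elements of $Z$ are continuous, for this topology, on every closed convex subset of $X$ contained in $E$.*

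*Proof.* (i) Let $u_n\in s_nB$, where $s_n\geq 0$ and $\sum s_n<\infty$. Since $C$ is closed, bounded, and convex, $\sum u_n$ converges in $X$, and its tails lie in $(\sum_{k>n}s_k)B$. Hence $E$ is complete. This argument works for any closed bounded convex set containing $\theta$. The remaining assertions follow from the closed graph theorem, applied to inclusions between the resulting Banach spaces.

(ii) Both functions have continuous affine minorants, and their sum is at most $1$ on $C$. So both are bounded on $C$. If $y\in D$, then $sy\in C$ for some $s\in(0,1]$, and $\lambda(sy)\le f(sy)\le sf(y)$. The same applies to $-\lambda$ and $g$.

(iii) The space $Z$ is separable because $X^*$ is. The set $B$ is weakly compact, so the bipolar theorem shows that the canonical map $E\to Z^*$ is an isometry. On $B$ this map is weak-to-weak* continuous. The image of $B$ is therefore a weak* compact convex set whose support function is the norm of $Z$. Hence it is the unit ball of $Z^*$.

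If $\lambda\in E^*$ is continuous on $C$, it is weakly continuous there, since its sublevel and superlevel sets are closed and convex. As $C$ is weakly compact, $\lambda$ is a uniform limit on $C$ of functions $a+c$ with $a\in X^*$ and $c\in\mathbb R$. Evaluation at $\theta$ removes the constants, so $\lambda\in Z$. The last assertion follows from (i) and uniform convergence, continuity being a local property. ∎

## 3. Main results

We begin with existence. The first assertion below is the classical algebraic sandwich theorem. For the second we adapt an extremal argument familiar from the theory of topological cones (see [9]). No interior point of $D$ is required.

**PROPOSITION 5.** *Let $f,g$ be proper convex functions on a locally convex space. Every $z^*\in\partial(f+g)(x)$ has a multiplier. If $f_{|D}$ is upper semicontinuous, some multiplier is upper semicontinuous on $D-x$.*

*Proof.* Assume (6) and put $P:=\mathbb R_+D$. On $P$, the directional derivative $p_0:=f'(\theta;\cdot)$ is sublinear, $q_0:=-g'(\theta;\cdot)$ is superlinear, and $q_0\le p_0$. Since $p_0<+\infty$ and $q_0>-\infty$, both are finite.

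We prove the second assertion. For the first, omit all references to semicontinuity. On $D$, the function $p_0=\inf_{0<s\le1}f(s\,\cdot)/s$ is upper semicontinuous. Consider the pairs $(q,p)$ with $q_0\le q\le p\le p_0$, where $q$ is superlinear and $p$ is sublinear and upper semicontinuous on $D$. By Zorn's lemma there is such a pair in which $p$ cannot be lowered and $q$ cannot be raised.

For $v\in P$, the function

$$u\mapsto\inf_{s\ge0}\,[p(u+sv)-sq(v)]$$

is sublinear and lies between $q$ and $p$. It is upper semicontinuous on $D$, because each $D+sv$ is contained in a positive multiple of $D$. So it equals $p$, and

$$p(u+v)\ge p(u)+q(v)\qquad\text{for all }u,v\in P.$$

Consequently, for $u\in P$, the superlinear function

$$w\mapsto\sup\{q(v)+sp(u)\mid v\in P,\ s\ge0,\ v+su=w\}$$

lies between $q$ and $p$, and so equals $q$. Taking $w=u$ gives $q(u)\ge p(u)$. Thus $p=q$ is additive, and its linear extension to $E=P-P$ is the required multiplier. ∎

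Three lemmas prepare the first theorem. In reflexive spaces, a single sequence approximates a multiplier.

**LEMMA 6.** *Let $X$ be a reflexive Banach space, $f_t,g\in\Gamma_0(X)$, $f=\sup_tf_t$, and $z^*\in\partial(f+g)(x)$. There is a sequence $a_n\in A_{1/n}(x)$, bounded in $E^*$, all of whose weak\* cluster points in $E^*$ are multipliers.*

*Proof.* Assume (6) and use (7) with $h=f+g$. Fix $\varepsilon>0$. For $u\in C$, formula (3) with $L=\mathbb Ru$, evaluated at $u$, gives

$$\sup_{a\in A_\varepsilon(\theta)}\langle a,u\rangle+g(u)\ge0 .$$

The set $C$ is weakly compact and convex. The real function $\langle a,u\rangle+g(u)$ is affine in $a$, and convex and weakly lsc in $u$. The minimax theorem [23, Theorem 2.10.2] thus provides $a\in A_\varepsilon(\theta)$ with $a+g\ge-\varepsilon$ on $C$. Since $A_\varepsilon(\theta)\subset\partial_{2\varepsilon}f(\theta)$, taking $\varepsilon=1/n$ yields

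$$-g-1/n\le a_n\le f+2/n\qquad\text{on }C .$$

The conclusion follows from Lemma 4(ii). ∎

Without reflexivity we use the following substitute.

**LEMMA 7.** *Let $X$ be a separable Banach space, $f,g\in\Gamma_0(X)$, and $z^*\in\partial(f+g)(x)$. Let $\mathcal H$ be a linear subspace of $E^*$ containing $X^*_{|E}$. Suppose that for every bounded sequence $(\lambda_n)$ in $\mathcal H$ there is $\lambda\in\mathcal H$ with $\lambda\le\limsup_n\lambda_n$ on $E$. Then $\mathcal H$ contains a multiplier.*

*Proof.* Assume (6). For $\varepsilon>0$, let $W_\varepsilon$ be the set of those $w^*\in X^*$ for which some $\lambda\in\mathcal H$ satisfies

$$w^*-g-\varepsilon\le\lambda\le f+\varepsilon\qquad\text{on }D.\tag{8}$$

This set is convex and contains $\partial_\varepsilon f(\theta)+\partial_\varepsilon g(\theta)$.

Let $w_n^*\in W_\varepsilon$ converge weak* to $w^*$, and let $\lambda_n$ correspond to $w_n^*$. The sequence $(w_n^*)$ is norm bounded, so $(\lambda_n)$ is bounded in $E^*$ by Lemma 4(ii). The functional $\lambda$ given by the hypothesis also satisfies $\lambda\ge\liminf_n\lambda_n$, by linearity. Hence (8) holds for $w^*$ and $\lambda$.

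Thus $W_\varepsilon$ is weak* sequentially closed. Since $X$ is separable, the Krein–Šmulian theorem shows that it is weak* closed. By (5), $\theta\in W_\varepsilon$. Choose $\lambda_n\in\mathcal H$ satisfying (8) with $w^*=\theta$ and $\varepsilon=1/n$, and apply the hypothesis once more. ∎

The third lemma produces data with prescribed multipliers.

**LEMMA 8.** *Let $X$ be a Banach space, $h\in\Gamma_0(X)$, and $\theta\in D=\operatorname{dom}h$. Let $(a_n)\subset X^*$ be pointwise bounded on $D$. There are $f,g\in\Gamma_0(X)$ with $\operatorname{dom}f=\operatorname{dom}g=D$, satisfying (6), whose multipliers are exactly the linear functionals $\lambda$ on $E$ such that*

$$\liminf_n\langle a_n,y\rangle\le\lambda(y)\le\limsup_n\langle a_n,y\rangle\qquad\text{for all }y\in D.\tag{9}$$

*Proof.* Put $h_0:=\max\{h-h(\theta)-1,0\}$ and

$$f:=h_0+\sup_{n\ge1}(a_n-1/n),\qquad g:=h_0+\sup_{n\ge1}(-a_n-1/n).$$

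These functions belong to $\Gamma_0(X)$, have domain $D$, and vanish at $\theta$. Fix $y\in D$. For small $s>0$ we have $h_0(sy)=0$, so that

$$\frac{f(sy)}s=\sup_n\Big(\langle a_n,y\rangle-\frac1{ns}\Big)\ \downarrow\ \limsup_n\langle a_n,y\rangle\qquad\text{as }s\downarrow0 .$$

Similarly, $g'(\theta;y)=-\liminf_n\langle a_n,y\rangle$. Hence $f+g\ge0$, and (2) is equivalent to (9). ∎

We say that a function $\varphi:K\to\mathbb R$ is *forced in $X$* if there are $f,g\in\Gamma_0(X)$ and $z^*\in\partial(f+g)(x)$ with exactly one multiplier $\lambda$, and a continuous affine injection $j:K\to D-x$, such that $\varphi=\lambda\circ j$.

**THEOREM 9.** *Let $X$ be an infinite-dimensional separable Banach space, $K$ a nonempty metrizable compact convex set, and $\varphi:K\to\mathbb R$.*

(i) *If $X$ is reflexive, $\varphi$ is forced in $X$ if and only if it is affine and of the first Baire class.*

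(ii) *If $X$ is not reflexive, $\varphi$ is forced in $X$ if and only if it is Borel and strongly affine. In this case $f$ and $g$ can be taken sublinear, with the same closed domain, and with $x=\theta$, $z^*=\theta$.*

*Proof.* In Steps 1–3 we assume (6), that $\lambda$ is the only multiplier, and that $\varphi=\lambda\circ j$.

*Step 1. Necessity in* (i). Apply Lemma 6 with $T$ a singleton. The bounded sequence $(a_n)$ has $\lambda$ as its only weak* cluster point, so it converges to $\lambda$ pointwise on $E$. Hence $\varphi=\lim_n a_n\circ j$ is of the first class.

*Step 2. A unique multiplier is Borel.* For $u\in E$, define

$$v(u):=\inf\Big\{\frac{f(y)+g(y')}s\ \Big|\ s>0,\ y,y'\in D,\ y-y'=su\Big\}.$$

This function is sublinear and satisfies $\lambda\le v<+\infty$. Taking $y=\theta$ or $y'=\theta$ shows that every linear minorant of $v$ is a multiplier. By uniqueness and the Hahn–Banach theorem, $v=\lambda$.

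It follows that $\{u\in E\mid\lambda(u)<c\}$ is analytic in $X$ for every real $c$. Indeed, it is the image of the Borel set

$$\{(s,y,y')\in(0,\infty)\times D\times D\mid f(y)+g(y')<cs\}$$

under the map $(s,y,y')\mapsto(y-y')/s$. The set $\{\lambda\ge c\}=-\bigcap_n\{\lambda<-c+1/n\}$ is then analytic as well. Since $D$ is Borel, Souslin's theorem shows that $\lambda$ is Borel on $D$. Hence $\varphi$ is Borel.

*Step 3. The barycentric formula.* Fix a Borel probability $\mu$ on $K$. By Lemma 4(i), $j(K)$ is bounded in $E$. Let $\mathcal H$ consist of those $\gamma\in E^*$ for which $\gamma\circ j$ is $\mu$-measurable and

$$\int\gamma\circ j\,d\mu=\gamma(j(r(\mu))).$$

This subspace contains $X^*_{|E}$.

Let $(\gamma_n)$ be a bounded sequence in $\mathcal H$. By weak compactness in $L^2(\mu)$ and Mazur's lemma, there are $\gamma_n'\in\operatorname{co}\{\gamma_k\mid k\ge n\}$ such that $\gamma_n'\circ j$ converges $\mu$-almost everywhere. Let $\gamma$ be a weak* cluster point of $(\gamma_n')$ in $E^*$. Then $\gamma\circ j$ agrees almost everywhere with this limit. By dominated convergence, $\gamma_n'(j(r(\mu)))\to\int\gamma\circ j\,d\mu$. Hence $\gamma\in\mathcal H$, and clearly $\gamma\le\limsup_n\gamma_n$.

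By Lemma 7, $\mathcal H$ contains a multiplier, which must be $\lambda$. This proves necessity in (ii).

*Step 4. Sufficiency in* (i). Choose continuous affine functions $e_n:K\to[0,1]$, $n\ge0$, with $e_0\equiv1$, whose linear span is uniformly dense in the space of continuous affine functions on $K$. Then

$$e(k):=(2^{-n}e_n(k))_{n\ge0}$$

defines a continuous affine injection of $K$ into the positive cone $\ell_1^+$ of $\ell_1$.

Take a bounded basic sequence $(x_n)$ in $X$, and set $Jc:=\sum_nc_nx_n$ for $c\in\ell_1$. Put $j:=J\circ e$. Every $e_n$ has the form $a\circ j$ with $a\in X^*$. By Proposition 3(i), there are therefore $a_n\in X^*$ with $a_n\circ j\to\varphi$ pointwise. Apply Lemma 8 to the indicator of the compact set $D:=\operatorname{co}(\{\theta\}\cup j(K))$. By (9), the only multiplier is $\lim_na_n$, so $\varphi$ is forced.

*Step 5. Two embeddings.* From now on $X$ is not reflexive and $\varphi$ is Borel and strongly affine. Define $J$ as above, using the sequence of Proposition 3(ii).

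We claim that $J$ maps $\ell_1^+$ homeomorphically onto a closed subset of $X$. Suppose that $c^i\in\ell_1^+$ and $Jc^i\to y$. Then $y$ has an expansion $\sum_nc_nx_n$, with $c_n=\lim_ic_n^i\ge0$. Moreover,

$$\sum_nc_n=\langle x^*,y\rangle=\lim_i\sum_nc_n^i .$$

Scheffé's lemma gives $c^i\to c$ in $\ell_1$, which proves the claim.

Next, let $\mathcal M$ be the cone of finite positive Borel measures on $\Sigma:=\mathbb N^{\mathbb N}$. For a finite word $w$ of length $|w|$, let $\Sigma_w$ be the cylinder that it determines. Put

$$\iota(\alpha):=\big(2^{-|w|}\alpha(\Sigma_w)\big)_w,\qquad\alpha\in\mathcal M .$$

The map $\iota$ is injective, additive, and positively homogeneous. By Kolmogorov's extension theorem, its range consists of the nonnegative summable families $(c_w)$ such that $c_w=2\sum_{n}c_{wn}$ for all $w$. This range is closed in the $\ell_1$-norm.

If $\iota(\alpha^i)\to\iota(\alpha)$, then $\alpha^i\to\alpha$ narrowly. Indeed, the total masses converge, and each open set $U$ is a countable disjoint union of cylinders, so that $\liminf_i\alpha^i(U)\ge\alpha(U)$.

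We identify $\mathcal M$ with $\iota(\mathcal M)$. The cone $\widehat K:=\mathbb R_+e(K)$ is closed and convex in $\ell_1$. After enumerating the coordinates, $P:=\widehat K\times\mathcal M$ is a closed convex cone in $\ell_1^+$. By the claim, it suffices to construct finite lsc sublinear functions on $P$, transport them by $J$, and extend them by $+\infty$ outside the closed cone $J(P)$.

*Step 6. Construction of the data.* The graph of $\varphi$ is Borel. Hence there is a continuous surjection $\pi:\Sigma\to K$ such that $\varphi\circ\pi$ is continuous. Choose $M\ge\sup_K|\varphi|$, and let $\psi$ be either of the nonnegative functions $M\pm\varphi$. Extend $\varphi$ and $\psi$ to additive functions on $\widehat K$ by

$$\widehat\varphi(se(k)):=s\varphi(k),\qquad\widehat\psi(se(k)):=s\psi(k).$$

For $\beta\in\mathcal M$, put $R\beta:=\int e\circ\pi\,d\beta\in\widehat K$. Strong affinity gives $\widehat\psi(R\beta)=\int\psi\circ\pi\,d\beta$. For $(\kappa,\alpha)\in P$, define

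$$S_\psi(\kappa,\alpha):=\sup\Big\{\int\psi\circ\pi\,d\beta\ \Big|\ \beta\in\mathcal M,\ \beta\le\alpha,\ \kappa-R\beta\in\widehat K\Big\}.$$

This function is superlinear. Since $\widehat\psi$ is additive and nonnegative,

$$0\le S_\psi(\kappa,\alpha)\le\widehat\psi(\kappa).\tag{10}$$

The second inequality is an equality when $\kappa=\theta$. It is also an equality when $\kappa=R\alpha$, as one sees by taking $\beta=\alpha$.

We check that $S_\psi$ is upper semicontinuous. Let $(\kappa^i,\alpha^i)\to(\kappa,\alpha)$, and let $\beta^i$ be feasible for $(\kappa^i,\alpha^i)$. Since $0\le\iota(\beta^i)\le\iota(\alpha^i)$, the sequence $(\iota(\beta^i))$ is bounded and has uniformly small tails. It is thus relatively compact in $\ell_1$. Along a subsequence, $\beta^i\to\beta\in\mathcal M$, and $\beta\le\alpha$ because $\mathcal M$ is closed. Narrow convergence gives

$$R\beta^i\to R\beta,\qquad\int\psi\circ\pi\,d\beta^i\to\int\psi\circ\pi\,d\beta .$$

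As $\widehat K$ is closed, $\beta$ is feasible for $(\kappa,\alpha)$. Upper semicontinuity follows.

Writing $\kappa_0$ for the coordinate of $\kappa$ with index $0$, we now set

$$f(\kappa,\alpha):=M\kappa_0-S_{M-\varphi}(\kappa,\alpha),\qquad g(\kappa,\alpha):=M\kappa_0-S_{M+\varphi}(\kappa,\alpha).$$

These functions are finite, lsc, and sublinear on $P$. By (10),

$$-g(\kappa,\alpha)\le\widehat\varphi(\kappa)\le f(\kappa,\alpha),$$

with equality throughout when $\kappa=\theta$ or $\kappa=R\alpha$. In particular, (6) holds, and $(\kappa,\alpha)\mapsto\widehat\varphi(\kappa)$ defines a multiplier.

Let $\lambda$ be any multiplier. The equality cases give

$$\lambda(\theta,\alpha)=0,\qquad\lambda(R\alpha,\alpha)=\widehat\varphi(R\alpha)\qquad\text{for all }\alpha\in\mathcal M.$$

Given $k\in K$, take for $\alpha$ the Dirac measure at a point of $\pi^{-1}(k)$. Subtraction gives $\lambda(e(k),0)=\varphi(k)$. The vectors $(\theta,\alpha)$ and $(e(k),0)$ generate $P$, so $\lambda$ is unique. Thus $\varphi$ is forced, with $j(k):=J(e(k),0)$. ∎

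We turn to multipliers that need not be unique. The next lemma identifies the obstruction to measurability.

**LEMMA 10.** *Let $C$ be a weakly compact convex subset of a separable Banach space $X$. Let $(a_n)\subset X^*$ be uniformly bounded on $C$, with no subsequence converging pointwise on $C$. After passing to a suitable subsequence, no linear functional $\lambda$ on $\operatorname{span}C$ that satisfies the inequalities (9) on $C$ is Borel on $C$.*

*Proof.* Take the subsequence and the numbers $r_0<r_1$ of Proposition 1. Put $\Phi u:=(\langle a_n,u\rangle)_n$ and $Q:=[r_0,r_1]^{\mathbb N}$. For each $N$, the projection of $\Phi(C)$ onto the first $N$ coordinates is compact and convex. By Proposition 1, its support function dominates that of $[r_0,r_1]^N$, so it contains this cube. Weak compactness gives $Q\subset\Phi(C)$.

Let $C_0:=C\cap\Phi^{-1}(Q)$, and let $u,u'\in C_0$ satisfy $\Phi u=\Phi u'$. Choose $v\in C_0$ such that $\Phi u+\Phi v$ is the constant sequence $r_0+r_1$. Applying (9) to $(u+v)/2$ and $(u'+v)/2$, we get

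$$\lambda(u)+\lambda(v)=r_0+r_1=\lambda(u')+\lambda(v).$$

Hence $\lambda=\chi\circ\Phi$ on $C_0$ for an affine function $\chi$ on $Q$, which lies between $\liminf$ and $\limsup$. It follows that

$$m(A):=\frac{\chi\big(r_0\mathbf 1_{\mathbb N\setminus A}+r_1\mathbf 1_A\big)-r_0}{r_1-r_0},\qquad A\subset\mathbb N,$$

is a diffuse charge.

The set $C_0$ is weakly compact and weakly metrizable, and its weak and norm Borel sets coincide. So $\Phi:C_0\to Q$ has a Borel right inverse $\sigma$. If $\lambda$ were Borel on $C$, then $\chi=\lambda\circ\sigma$ and $m$ would be Borel, which is impossible. ∎

**THEOREM 11.** *Let $X$ be a separable reflexive Banach space, $D$ the domain of a function in $\Gamma_0(X)$, and $x\in D$. Call a pair $f,g\in\Gamma_0(X)$ admissible if $\operatorname{dom}f\cap\operatorname{dom}g=D$. The following are equivalent:*

(a) *The Banach space $E$ has no subspace isomorphic to $L^1[0,1]$.*

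(b) *Formula (4) holds for every admissible pair and every representation $f=\sup_{t\in T}f_t$ with $f_t\in\Gamma_0(X)$.*

(c) *For every admissible pair and every $z^*\in\partial(f+g)(x)$, every multiplier is the pointwise limit on $E$ of a sequence in $X^*$.*

(d) *For every admissible pair and every $z^*\in\partial(f+g)(x)$, some multiplier is Borel on $D-x$.*

*Moreover, $E$ is reflexive if and only if, for every admissible pair and every $z^*\in\partial(f+g)(x)$, some multiplier is continuous, for the topology of $X$, on every closed convex subset of $D-x$.*

*Proof.* We may take $x=\theta$. By Lemma 4, $E=Z^*$ with $Z$ separable, and all multipliers belong to $Z^{**}$.

(a)⇒(b). The inclusion "$\supset$" in (4) always holds, because $A_\varepsilon(x)\subset\partial_{2\varepsilon}f(x)$. Given $z^*\in\partial(f+g)(x)$, take the sequence of Lemma 6. By Proposition 2, a subsequence converges pointwise on $E$, and its limit $\lambda$ is a multiplier. The sets $A_{1/n}(x)$ decrease, so $\lambda\in\Lambda(x)$. By (2), $z^*_{|E}-\lambda\in\partial^Eg(x)$.

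(a)⇒(c). By Proposition 2, a multiplier is the weak* limit of a sequence in $Z$. Approximate its $n$th term within $1/n$ by an element of $X^*_{|E}$.

(b)⇒(d) and (c)⇒(d). In each case there is a multiplier that is a pointwise limit of a sequence in $X^*$. For (b), take $T$ to be a singleton. For (c), use Proposition 5.

(d)⇒(a). Suppose that (a) fails. By Proposition 2 and density, some sequence $(a_n)\subset X^*$ is bounded in $Z$ and has no weakly Cauchy subsequence there. Since the set $C$ of (7) spans $Z^*$, no subsequence converges pointwise on $C$. Apply Lemma 8 to the subsequence given by Lemma 10. The resulting pair is admissible and has no multiplier that is Borel on $C$.

It remains to prove the last statement. If $E$ is reflexive, then $Z^{**}=Z$, and Lemma 4(iii) applies to every multiplier.

If $E$ is not reflexive, neither is $Z$. By the Eberlein–Šmulian theorem and density, some sequence $(a_n)\subset X^*$ is bounded in $Z$ and has no weakly convergent subsequence there. If no subsequence converges pointwise on $C$, the preceding construction gives a pair none of whose multipliers is even Borel on $C$. Otherwise, a subsequence converges pointwise on $E$ to some $\lambda\in Z^{**}\setminus Z$. Lemma 8 gives a pair whose only multiplier is $\lambda$, and $\lambda$ is not continuous on $C$ by Lemma 4(iii). ∎

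## 4. Consequences and related results

The first consequence is a characterization of reflexivity by the sum rule.

**COROLLARY 12.** *A separable Banach space $X$ is reflexive if and only if every unique multiplier of a pair in $\Gamma_0(X)$ is of the first Baire class on $D-x$. If $X$ is not reflexive, then:*

(i) *for every countable ordinal $\xi$, some pair of lsc sublinear functions has at $\theta$ a unique multiplier that is not of Baire class $\xi$ on $D$;*

(ii) *some such pair has a unique multiplier outside the smallest class of functions on $E$ that contains $X^*_{|E}$ and is closed under pointwise limits of sequences.*

*Proof.* The reflexive case is Step 1 in the proof of Theorem 9. The converse follows from (i).

For (i), let $K$ be the set of Borel probabilities on $[0,1]$. Let $A\subset[0,1]$ be a Borel set such that $\mathbf 1_A$ is not of class $\xi$. The function $\varphi(\mu):=\mu(A)$ is Borel and strongly affine, by a monotone class argument. Its restriction to the Dirac measures is $\mathbf 1_A$. Now apply Theorem 9(ii).

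For (ii), Talagrand [21] constructed a strongly affine Borel function on a metrizable compact convex set that is not obtained from continuous affine functions by any transfinite iteration of pointwise limits of sequences. By Theorem 9(ii) it has the form $\lambda\circ j$ with $\lambda$ a unique multiplier. Composition with $j$ preserves pointwise limits and sends $X^*$ to continuous affine functions, so $\lambda$ is as required. ∎

Under condition (a), the splittings in (1) can be made to converge along any sequence of subspaces.

**COROLLARY 13.** *Let $X$ be separable and reflexive, let $f,g\in\Gamma_0(X)$, and suppose that $E$ does not contain $L^1[0,1]$. Let $\lambda$ be a multiplier of $z^*\in\partial(f+g)(x)$, and let $(L_n)$ be any sequence in $\mathcal F(x)$. Then there are*

$$x_n^*\in\partial(f+\delta_{L_n\cap\operatorname{dom}g})(x)\quad\text{with}\quad z^*-x_n^*\in\partial(g+\delta_{L_n\cap\operatorname{dom}f})(x)$$

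*such that $x_n^*\to\lambda$ pointwise on $E$.*

*Proof.* Take $a_k\to\lambda$ as in Theorem 11(c). Choose $k_n\ge n$ such that $\lambda-a_{k_n}$ has norm at most $1/n$ on the finite-dimensional subspace $L_n\cap E$ of $X$. Extend this restriction to $b_n\in X^*$ with the same norm, and put $x_n^*:=a_{k_n}+b_n$. ∎

Condition (a) holds whenever $E$ is separable, because $E=Z^*$ and $Z$ then cannot contain $\ell_1$. For instance, it holds for $D=\ell_1\subset\ell_2$, although $E$ is not reflexive. In $X=L^2(0,1)$, the domains $W^{1,p}(0,1)$, $1<p<\infty$, give a reflexive $E$. On the other hand, (a) fails for $D=BV(0,1)$ and for the box $D=\{u\mid0\le u\le1\}$, which generates $L^\infty(0,1)$.

*Example 1.* In $\ell_2$, let $D:=\{u\mid0\le u_n\le1/n\text{ for all }n\ge1\}$ and

$$f(u):=\sup_n\Big(nu_n-\frac1n\Big)+\delta_D(u),\qquad g(u):=\sup_n\Big(-nu_n-\frac1n\Big)+\delta_D(u).$$

This is the pair of Lemma 8 for $\langle a_n,u\rangle=nu_n$. If $\lambda$ is a multiplier of $\theta\in\partial(f+g)(\theta)$, then $A\mapsto\lambda\big((\mathbf 1_A(n)/n)_n\big)$ is a diffuse charge. So no multiplier is Borel on the compact set $D$. By Proposition 5, this could not happen if one of the two functions were continuous relative to $D$.

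It is natural to ask whether universal measurability can always be achieved. Following [10], a *medial limit* is a universally measurable diffuse charge. Medial limits exist under the continuum hypothesis (Mokobodzki; see [12]), and they do not exist in some models of ZFC (Larson [10]). The idea of using them to attain dual optima appears in Nutz [14].

**COROLLARY 14.** *Let $X$ be an infinite-dimensional separable Banach space. Every $z^*\in\partial(f+g)(x)$, for all $f,g\in\Gamma_0(X)$ and all $x$, has a multiplier that is universally measurable on $D-x$ if and only if a medial limit exists.*

*Proof.* Let $m$ be a medial limit, and assume (6). Let $\mathcal H$ consist of the elements of $E^*$ that are universally measurable on $D$. For a bounded sequence $(\lambda_n)$ in $\mathcal H$, put

$$\lambda(u):=\int\lambda_n(u)\,dm(n).$$

Then $\lambda\in E^*$ and $\lambda\le\limsup_n\lambda_n$. Each function $u\mapsto m(\{n\mid\lambda_n(u)>c\})$ is a composition of universally measurable maps. Since $\lambda$ is a pointwise limit of Riemann sums formed from these functions, $\lambda\in\mathcal H$. Lemma 7 now applies.

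Conversely, take a normalized basic sequence $(x_n)$ with biorthogonal functionals $x_n^*\in X^*$. Apply Lemma 8 with $a_n:=2^nx_n^*$ to the indicator of the compact set

$$D:=\Big\{\sum_n2^{-n}s_nx_n\ \Big|\ 0\le s_n\le1\Big\}.$$

If $\lambda$ is a universally measurable multiplier, then $A\mapsto\lambda\big(\sum_{n\in A}2^{-n}x_n\big)$ is a medial limit. ∎

*Remark 1.* Theorem 9 concerns unique multipliers, and Theorem 11 concerns all pairs with a given domain in a reflexive space. We have not characterized the domains satisfying (d) in nonreflexive spaces. Nor have we determined, for an individual pair in a reflexive space with several multipliers, how high the least Borel class of a multiplier can be.
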